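\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\alg}{\mathbf{Alg}}
\newcommand{\pen}{\mathrm{pen}}

\title{Sharp Regret Trade-offs for Batched Sparse Linear\\ Contextual Bandits with Known or Unknown Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sparse linear contextual bandits in dimension $d$, where a horizon $T$ must be covered by at most $M$ batches whose sizes may depend on the data. For a known sparsity level $s_0$, Ren and Zhou (2024) determined the minimax regret up to logarithmic and $M$-dependent factors. They left the case of unknown sparsity open. We prove a criterion that covers both cases: a regret budget, assigning a target to every sparsity level, can be met if and only if the $M$-th iterate of an explicit scalar map reaches $T$. For known sparsity this gives the minimax regret up to constants, jointly in $T,M,d,s_0$ and the number of arms $K\le e^{s_0}$. For unknown sparsity and fixed $K$, the criterion is sharp up to constants for every budget when $\min\{s_0,T\}\le d^{1/3}$, and up to one factor $\log(ed)$ for regular budgets in every dimension. It follows that not knowing the sparsity costs an explicit power of $T$ for each fixed $M\ge2$. Regularity cannot be dropped: we exhibit a budget for which a dynamic grid beats every static grid by a power of $T$.
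\end{abstract}

\section{Introduction}

Personalized decisions in medicine and marketing often draw on thousands of recorded features, only a few of which affect the outcome. Sparse linear contextual bandits model this situation, and LASSO-based policies attain regret that grows with the number of relevant features and only logarithmically with the dimension (Kim and Paik, 2019; Bastani and Bayati, 2020). In the same applications, outcomes usually arrive in a few waves, such as the phases of a trial. The decision maker must then choose both the actions and the sizes of the waves.

Ren and Zhou (2024) formalized this as dynamic batch learning. Put
\[
\beta=\frac12+\frac1{2(2^M-1)},\qquad \alpha=1-\beta .
\]
For sub-Gaussian contexts with diversity constants $\gamma,\rho$ and a known sparsity level $s_0$, they bounded the minimax regret from below and from above by
\begin{equation}\label{eq:rz}
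c\max\Big\{\frac{T^\beta s_0^\alpha}{M^42^{7M/2}},\sqrt{Ts_0}\Big\}
\quad\text{and}\quad
\frac{CM^{3/2}\sqrt{\log K\log(KT)\log(dT)}}{\gamma\rho}\,T^\beta s_0^\alpha .
\end{equation}
The lower bound uses $K=\log(T/s_0)$ arms, and the upper bound needs growth conditions on $d,s_0,K$ and $M$. To our knowledge these are still the best published bounds for this model.

Two questions remain. First, \eqref{eq:rz} does not determine the dependence on $d$, $K$ or $M$. Second, the batch sizes behind the upper bound are computed from $s_0$. Fully online policies can do without this knowledge (Oh et al., 2021), and Ren and Zhou asked for a batched counterpart. The difficulty is that the first batch is sized before any data are seen, and the early data may not reveal the sparsity either.

\subsection{Main Results}

Write $h(s)=s\log(ed/s)$. Let $s_0\le d$ be any upper bound on the sparsity; $s_0=d$ means that nothing is known. Suppose we want regret at most $B(s)$ whenever the parameter is $s$-sparse, for all $s\le s_0$ at once. Define
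\begin{equation}\label{eq:F}
F(n)=\min_{s\in[s_0]}B(s)\max\Big\{1,\sqrt{n/h(s)}\Big\},\qquad u_0=h(1),\qquad u_m=F(u_{m-1}).
\end{equation}
Theorem~\ref{thm:upper} shows that if $u_M\ge T$, a greedy algorithm on a static grid meets the budget up to a factor depending only on $K,\gamma,\rho$. Theorem~\ref{thm:lower} gives the converse for dynamic grids in the regimes listed in the abstract. We draw three conclusions.

First, for known sparsity, fixed diversity constants and $2\le K\le e^{s_0}$, the minimax regret is
\[
\Theta\Big(\sqrt{\log K}\,\min\big\{T,\;T^\beta\big(s_0\log(ed/s_0)\big)^\alpha\big\}\Big)
\]
for all $T,M,d,s_0$ (Corollary~\ref{cor:known}). This improves both sides of \eqref{eq:rz} and removes the growth conditions. The lower bound already holds with two arms.

Second, the known-sparsity rates cannot be attained simultaneously. If $s_0=d\ge T$, the best worst-case ratio to those rates is
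\[
\big(T/\log(ed)\big)^{\beta\alpha^M/(1-\alpha^M)},
\]
up to a factor $\log(ed)$, and up to a constant when $d\ge T^3$ (Corollary~\ref{cor:price}). The exponent is $1/12$ for two batches and $27/553$ for three.

Third, static grids are optimal for known sparsity but not for all budgets. Theorem~\ref{thm:sep} gives a three-batch problem on which every static grid loses a power of $T$.

\subsection{Managerial Insights}

The recursion \eqref{eq:F} is a planning rule. A manager states the tolerable loss at each level of model complexity. Then $F(n)$ is, up to a constant, the largest batch that is safe at every level after $n$ observations, and $M$ evaluations of $F$ show whether the population can be covered. Ignorance of the sparsity matters most when there are very few phases: with four phases the exponent above is already about $0.027$.

\subsection{Other Related Work}

The doubly logarithmic grid goes back to Perchet et al.\ (2016), and the use of ``bad'' events against dynamic grids to Gao et al.\ (2019). Greedy learning under covariate diversity is due to Bastani et al.\ (2021). Han et al.\ (2020) analyze it on static grids in low dimensions, where their revised paper obtains the factor $\sqrt{\log K}$ and bounds that match up to $\mathrm{polylog}(T)$. Ruan et al.\ (2021), Zhang et al.\ (2021) and Hanna et al.\ (2023) need no diversity, but their regret is polynomial in $d$. Fan et al.\ (2023) treat batched sparse bandits under a margin condition.

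The closest work on adaptation is Jiang and Ma (2025). They find a polynomial price for an unknown margin exponent in batched nonparametric bandits, up to factors polynomial in $M$ and $\log T$. The ratio in Corollary~\ref{cor:price} is the analogue of their regret inflation, and their grid is also obtained by iterating a minimum over the unknown parameter.

Our proofs borrow several ideas. Ren and Zhou (2024) use a prior with one component per batch. Hiding a signal in the noise variance comes from Ingster et al.\ (2010) and Verzelen (2012). Disguising sparsity by moment matching comes from Carpentier and Verzelen (2021); we need a version that works at many sample sizes at once. The estimators are those of Birg\'e and Massart (2001) and Bogdan et al.\ (2015). We analyze them following Bellec et al.\ (2018) and the small-ball method (Mendelson, 2015; Lecu\'e and Mendelson, 2017). The residual test in Theorem~\ref{thm:sep} is of the kind used by Ingster et al.\ (2010) and Nickl and van de Geer (2013).

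\section{Problem Formulation}

We write $[n]=\{1,\dots,n\}$, $\|v\|$ for the Euclidean norm, $\|v\|_0$ for the number of nonzero entries, and $v(S)$ for the restriction of $v$ to $S$. The letters $c,C$ denote positive numerical constants that may change between lines. With $h(0)=0$, the function $h$ is increasing and concave on $[0,d]$, hence subadditive, and $h(s)\ge s$.

\subsection{Sparse Linear Contextual Bandits}

In round $t\in[T]$ the decision maker sees contexts $x_{t,1},\dots,x_{t,K}\in\RR^d$, where $K\ge2$. She picks an arm $a_t$ and earns $r_t=x_{t,a_t}^\top\theta^\star+\xi_t$. The tuples of contexts are iid over time, with arbitrary dependence between arms. The noise variables are iid, independent of the contexts, and satisfy $\E e^{y\xi_t}\le e^{y^2/2}$ for all $y$. We assume $\|\theta^\star\|\le1$. The parameter, the context law and the noise law are unknown. This is \textsf{Model-C} of Ren and Zhou (2024).

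\subsection{Assumptions}

We keep the first two assumptions of that paper and need neither of the other two. Ties between arms are always broken in favor of the lowest index.

\begin{assumption}[Sub-Gaussianity]\label{a:sg}
Each $x_{t,a}$ is $1$-sub-Gaussian: $\E\exp(v^\top x_{t,a})\le\exp(\|v\|^2/2)$ for all $v\in\RR^d$.
\end{assumption}

\begin{assumption}[Diversity]\label{a:div}
There are $\gamma,\rho\in(0,1]$ such that, for every $\theta\in\RR^d$ and every unit vector $v$, the arm $a^*=\arg\max_a x_{t,a}^\top\theta$ satisfies $\PP\big((v^\top x_{t,a^*})^2\ge\gamma\big)\ge\rho$.
\end{assumption}

\subsection{Dynamic Batch Learning}

An $M$-batch algorithm, possibly randomized, produces a grid $0=t_0\le t_1\le\dots\le t_M=T$. The rewards of rounds $(t_{m-1},t_m]$ are released at time $t_m$. The point $t_m$ is chosen at time $t_{m-1}$ from everything seen so far. An action may depend on past and current contexts and on released rewards. The grid is \emph{static} if it does not depend on the data. For fixed $K,\gamma,\rho$, let
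\[
\cR(\alg,s)=\sup\ \E\sum_{t=1}^T\Big(\max_{a\in[K]}x_{t,a}^\top\theta^\star-x_{t,a_t}^\top\theta^\star\Big),
\]
where the supremum runs over all instances satisfying Assumptions~\ref{a:sg}--\ref{a:div} and $\|\theta^\star\|_0\le s$.

\begin{definition}
A \emph{budget} is a nondecreasing function $B:[s_0]\to(0,\infty)$. Its \emph{reach} is the number $u_M$ in \eqref{eq:F}. A budget is \emph{regular} if $B(s)/\sqrt{h(s)}$ is nonincreasing.
\end{definition}

Constant budgets describe the minimax problem with known sparsity. They are regular, and so are the multiples of $T^\beta h(s)^\alpha$. Every budget can be rescaled to have reach exactly $T$, so that Theorems~\ref{thm:lower} and~\ref{thm:upper} both apply. The map $F$ is nondecreasing and constant on $(0,h(1)]$, and
\begin{equation}\label{eq:conc}
F(n')\le F(n)\max\big\{1,\sqrt{n'/n}\big\}\qquad\text{for all }n,n'>0 .
\end{equation}

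\section{Fundamental Limits: Regret Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\rho\le1/20$, let $B$ be a budget with $u_M\le T$, and let $\alg$ be any $M$-batch algorithm. Then some $s\in[s_0]$ satisfies $\cR(\alg,s)\ge c\lambda B(s)$, where one may take
\begin{enumerate}
\item[(a)] $\lambda=\sqrt{\min\{\log K,s_0\}}$ if $B$ is constant;
\item[(b)] $\lambda=1$ if $\min\{s_0,T\}\le d^{1/3}$, or if the grid of $\alg$ is static;
\item[(c)] $\lambda=1/\log(ed)$ if $B$ is regular.
\end{enumerate}
\end{theorem}

\begin{remark}
In the hard instances every context is marginally $\cN(0,I_d)$, and the context law may be disclosed to the algorithm. The noise is Gaussian with an undisclosed variance in $[1/2,1]$.
\end{remark}

\noindent\textbf{Proof outline of Theorem~\ref{thm:lower}.}
We run the algorithm under a reference prior. Whatever it does, with reasonable probability some batch starts before a threshold $n_m$ and ends well after $F(n_m)$. We then pass to a prior that looks the same for $n_m$ rounds, has the required sparsity, and has a component that $n_m$ rewards cannot locate. The threshold for batch $m$ is assigned a probability $\delta_m$ that decays geometrically toward the early batches. This costs powers of $\delta_m$, which we recover by inflating the early thresholds. Since $F$ grows no faster than a square root, the inflation changes the final bound only by a constant.

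\subsection{Construction of the contexts}

Fix $J\ge1$ and put $\delta_m=2^{m-J-1}$, so that $\sum_{m\in[J]}\delta_m<1$. Let $I_0,\dots,I_J\subseteq[d]$ be disjoint, possibly empty, blocks. Let $\kappa_0=1$ and $\kappa_1=\dots=\kappa_J=\kappa$ for an integer $1\le\kappa\le K/2$.

In round $t$ draw independent $z_{t,1},\dots,z_{t,\kappa}\sim\cN(0,I_d)$ and an independent label $j_t$. The label equals $j\in[J]$ with probability $\pi_j=\delta_j/2$, and equals $0$ with the remaining probability $\pi_0\ge1/2$. If $j_t=j$, the arms are the $2\kappa_j$ vectors that agree with $z_{t,1}$ outside $I_j$ and with one of $\pm z_{t,1},\dots,\pm z_{t,\kappa_j}$ on $I_j$. We list $z_{t,1}$ first and repeat arms until there are $K$ of them.

Every arm is marginally $\cN(0,I_d)$, so Assumption~\ref{a:sg} holds. If $w_j$ denotes the expected largest absolute value of $\kappa_j$ independent standard normals, then
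\begin{equation}\label{eq:w}
\E\big[\max_a v^\top x_{t,a}(I_j)\mid j_t=j\big]=w_j\|v\|,\qquad w_j\ge c\sqrt{\log(2\kappa_j)} .
\end{equation}

Assumption~\ref{a:div} holds with $\gamma=1$ and $\rho=1/20$. To see this, condition on $j_t=j$. If $\theta(I_j)=0$, the greedy arm is $z_{t,1}$ and the claim is clear. Otherwise let $e$ be the unit vector along $\theta(I_j)$. The greedy context is $Ye$ plus an independent standard Gaussian on $e^\perp$, where $Y=\max_{i\le\kappa_j}|e^\top z_{t,i}|$. Up to sign, its inner product with a unit vector is $pY+\sqrt{1-p^2}\,Z$, with $p\in[0,1]$ and an independent $Z\sim\cN(0,1)$. This is at least $1$ when $Y\ge1$ and $Z\ge1$, which has probability at least $2\PP(Z\ge1)^2>1/20$.

\subsection{A likely ``bad'' event forces large regret}

A \emph{world} consists of a finitely supported prior on $\theta$ and a centered Gaussian noise law with variance in $[1/2,1]$. Worlds that we compare share one context law. Let $\cH_n$ record the algorithm's random seed and the contexts, actions and rewards of rounds $t\le\min\{n,T\}$.

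The bad event $E(n,N)$ is that at most $n$ rewards have been released when round $N$ is played. It is determined by $\cH_n$, because the first grid point above $n$ is chosen at a time not exceeding $n$.

\begin{lemma}\label{lem:regret}
Let $0<\delta\le1/2$, $\eta=\delta/10$ and $N\in[T]$. Suppose $E(n,N)$ has probability at least $\delta$ in a reference world. Suppose a second world, a block $I=I_j$, and numbers $\Delta,s$ satisfy:
\begin{enumerate}
\item[(W1)] the laws of $\cH_n$ in the two worlds are within total variation distance $\eta$;
\item[(W2)] $\|\theta(I)\|\ge\Delta$ surely, and $\E\|\theta(I)\|^2\le2\Delta^2$;
\item[(W3)] $\E\big\|\E[\theta(I)\mid\cH_n]\big\|^2\le\eta^2\Delta^2$;
\item[(W4)] the event $V=\{\|\theta\|\le1,\ \|\theta\|_0\le s\}$ has probability at least $1-\eta^2$.
\end{enumerate}
Then $\cR(\alg,s)\ge N\pi_jw_j\Delta\delta/2$. For a static grid, (W1) is not needed.
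\end{lemma}

\begin{proof}
Work in the second world. By (W1), or because the grid is static, $\PP(E(n,N))\ge\delta-\eta$. Fix $t\le N$ and put $E=E(n,t)\supseteq E(n,N)$ and $\cG=\cH_{\min\{n,t-1\}}$. The event $E$ is determined by $\cG$; it is certain when $t-1\le n$.

On $E$, the action $a_t$ is a function of $\cG$ and of later contexts. These contexts and their labels are independent of $(\theta,\cG)$. Hence, on $E$, the mean of $x_{t,a_t}(I)$ given $(\theta,\cG)$ and $j_t=j$ equals $w_j\zeta$ for a $\cG$-measurable vector $\zeta$. By \eqref{eq:w}, $\|\zeta\|\le1$. When $j_t=j$ the arms agree outside $I$, and regret is always nonnegative. So the expected regret of round $t$ on the event $V$ is at least
\[
\pi_jw_j\,\E\big[\mathbf 1_{E\cap V}\big(\|\theta(I)\|-\zeta^\top\theta(I)\big)\big].
\]
The first term in the expectation contributes at least $\Delta(\delta-\eta-\eta^2)$. By (W3), $\E[\mathbf 1_E\zeta^\top\theta(I)]\le\eta\Delta$. By Cauchy--Schwarz, $\E[\mathbf 1_{V^c}\|\theta(I)\|]\le\sqrt2\,\eta\Delta$. The expectation is therefore at least $\Delta(\delta-5\eta)=\Delta\delta/2$. Sum over $t\le N$, and note that every $\theta$ in $V$ is admissible.
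\end{proof}

\subsection{Some ``bad'' event is likely}

\begin{lemma}\label{lem:bad}
Suppose $u_M\le T$. There are $J\ge1$ and $n_1,\dots,n_J\in[h(1),\max\{h(1),T\}]$, with $n_{m+1}\ge8n_m$, that have the following property. For every law of the grid, some $m\in[J]$ and $N\in[T]$ satisfy
\[
\PP\big(E(n_m,N)\big)\ge\delta_m\qquad\text{and}\qquad N\ge2^{-12}\delta_m^{-5}F(n_m).
\]
\end{lemma}

\begin{proof}
Let $q_m=u_m/u_{m-1}$. By \eqref{eq:conc}, $q_{m+1}\le\max\{1,\sqrt{q_m}\}$.

Suppose $q_M<2^{13}$. Take $J=1$, $n_1=\max\{h(1),u_M\}$ and $N=\lceil u_M\rceil$. The event $E(n_1,N)$ is certain, and $F(n_1)=F(u_M)\le2^7u_M$. Since $\delta_1=1/2$, the claim follows.

Otherwise $q_m\ge2^{13}$ for all $m\le M$. Take $J=M$ and $n_m=2^{10(M-m+1)}u_{m-1}$ for $m\in[M+1]$. Then $n_{m+1}\ge8n_m$ and $n_{M+1}=u_M\le T$. Since $t_M=T$, there is a first index $m\in[M]$ with $t_m\ge n_{m+1}$. Since $\sum_m\delta_m<1$, this index takes some value $m$ with probability at least $\delta_m$. On that event $t_{m-1}<n_m$, so $E(n_m,N)$ occurs for $N=\lceil n_{m+1}\rceil$. Finally, $N\ge2^{-10}\delta_m^{-10}u_m$, while \eqref{eq:conc} gives $F(n_m)\le\delta_m^{-5}u_m$.
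\end{proof}

\subsection{Construction of the priors}

\begin{lemma}\label{lem:worlds}
Let $n_1,\dots,n_J$ be as in Lemma~\ref{lem:bad}. In each case of Theorem~\ref{thm:lower} there are a context law and a reference world with the following property. For every $m\in[J]$, some world satisfies (W1)--(W4) with $(n,\delta)=(n_m,\delta_m)$, a block $I_j$ with $j\in\{0,m\}$, and parameters $\Delta_m$ and $s_m\in[s_0]$ such that
\begin{equation}\label{eq:goal}
w_j\Delta_m\ge c\lambda\,\delta_m^3\,B(s_m)/F(n_m).
\end{equation}
In the static case of (b), (W1) is not claimed.
\end{lemma}

Theorem~\ref{thm:lower} follows from this lemma. Apply Lemma~\ref{lem:bad} in the reference world, and then Lemma~\ref{lem:regret} with $\pi_j\ge\delta_m/2$. This gives
\[
\cR(\alg,s_m)\ge 2^{-12}\delta_m^{-5}F(n_m)\cdot\frac{\delta_m^2}{4}\cdot\frac{c\lambda\delta_m^3B(s_m)}{F(n_m)}=2^{-14}c\lambda B(s_m).
\]

The construction uses two tools, proved in Appendix~\ref{app:lower}. Let $\Pi(k,q,\Delta)$ be the following prior on $k$ groups of $q$ coordinates. Independently in each group, one uniformly chosen coordinate equals $\pm\Delta/\sqrt k$ with a fair sign, and the others vanish.

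\begin{lemma}\label{lem:sign}
Let $I\subseteq I_j$, and let $\theta(I)\sim\Pi(k,q,\Delta)$ be independent of the other coordinates.
\begin{enumerate}
\item[(i)] In any such world,
\[
\E\big\|\E[\theta(I)\mid\cH_n]\big\|^2\le16\Big(1+\frac{2\log\kappa_j}{k}\Big)\frac{n\Delta^4}{k\log(eq)} .
\]
\item[(ii)] Suppose $\kappa_j=1$, the noise variance is $1-\Delta^2\ge1/2$, and $n\Delta^2\le\eta^2k\log(1+q/k)$ for some $0<\eta\le1/2$. Then the law of $\cH_n$ is within total variation distance $\eta$ of its law in the world with $\theta(I)=0$ and unit noise variance.
\end{enumerate}
\end{lemma}

We say that we \emph{hide} $\Pi(k,q,\Delta)$ when we add it to the reference prior inside $I_0$ and lower the noise variance to $1-\Delta^2$. All reference worlds below have $\theta(I_0)=0$ and unit noise variance, and $\theta$ vanishes outside the blocks.

Dense components may be too strong to hide. The second tool replaces many tiny coordinates by a few larger ones, almost without changing the law of the data.

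\begin{lemma}\label{lem:mask}
Let $\kappa=1$, $n\ge h(1)$, $L=\lceil2\log(ed)\rceil$, $g^2=1/(48Ln)$ and $0<\epsilon\le1/2$. Let $\mu$ be a finitely supported symmetric law on $\RR$ with second moment at most $v$, and suppose
\[
\mu(\{\pm ig\})\ge\frac{4\epsilon v}{i^4g^2}\qquad\text{for all }i\in[L].
\]
There is a finitely supported law $\mu'$, with the same second and fourth moments and no mass on $\{0<x^2<\epsilon g^2\}$, that has the following property. Under unit noise variance, changing the law of one independent coordinate of $\theta$ from $\mu$ to $\mu'$ moves the law of $\cH_n$ by at most $(ed)^{-2}$ in total variation.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:worlds}]
Put $\eta_m=\delta_m/10$ and $c_1=10^{-5}$. Note that $s\log(eq)\ge h(s)/2$ when $q=\lfloor d/s\rfloor$.

\medskip\noindent\emph{Case (a).}
Take $s_m=s_0$, $\kappa=\min\{\lfloor K/2\rfloor,2^{s_0}\}$, $q=\lfloor d/s_0\rfloor$, and
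\[
k_m=\lfloor\delta_ms_0\rfloor,\qquad \Delta_m^2=c_1\delta_m^4\min\{1,h(s_0)/n_m\}.
\]
Since $B$ is constant, $\Delta_m=\sqrt{c_1}\,\delta_m^2B(s_0)/F(n_m)$. Let $|I_0|=q$ and $|I_m|=k_mq$. The blocks fit in $[d]$ because $1+\sum_mk_m\le s_0$. The reference prior puts independent components $\Pi(k_m,q,\Delta_m)$ on the nonempty blocks $I_m$, $m\ge1$.

If $k_m\ge1$, world $m$ is the reference world and $j=m$. Here $k_m\ge\delta_ms_0/2$. Hence $k_m\log(eq)\ge\delta_mh(s_0)/4$ and $1+2\log\kappa/k_m\le5/\delta_m$. Lemma~\ref{lem:sign}(i) bounds the left side of (W3) by $320c_1\delta_m^2\Delta_m^2\le\eta_m^2\Delta_m^2$. Since $w_m\ge c\lambda$, \eqref{eq:goal} holds.

If $k_m=0$, hide $\Pi(1,q,\Delta_m)$ and take $j=0$. Now $s_0<1/\delta_m$, so
\[
n_m\Delta_m^2\le2c_1\delta_m^3\log(eq)\le4c_1\delta_m^3\log(1+q).
\]
Lemma~\ref{lem:sign} gives (W1) and (W3). Since $\lambda\le\delta_m^{-1/2}$, \eqref{eq:goal} holds.

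In both situations $\|\theta(I_j)\|=\Delta_m$, $\|\theta\|\le1$ and $\|\theta\|_0\le s_0$ surely. This gives (W2) and (W4).

\medskip\noindent\emph{Case (b).}
Take $\kappa=1$, $I_0=[d]$ and the reference prior $\theta=0$. Let $s_m$ be the smallest minimizer in the definition of $F(n_m)$. Then $s_m\le\min\{s_0,T\}$. Indeed, if $T\le s_0$ then $h(T)\ge n_m$, so the objective is nondecreasing for $s\ge T$. World $m$ hides $\Pi(s_m,q,\Delta_m)$ with
\[
q=\lfloor d/s_m\rfloor,\qquad \Delta_m^2=c_1\delta_m^2\min\{1,h(s_m)/n_m\}.
\]
Thus $\Delta_m=\sqrt{c_1}\,\delta_mB(s_m)/F(n_m)$, which gives \eqref{eq:goal}. Conditions (W2) and (W4) are immediate, and Lemma~\ref{lem:sign}(i) gives (W3). If $s_m\le d^{1/3}$, then $q\ge s_m^2$ and
\[
s_m\log(1+q/s_m)\ge s_m\log(1+\sqrt q)\ge\tfrac13s_m\log(eq)\ge h(s_m)/6 .
\]
So Lemma~\ref{lem:sign}(ii) gives (W1).

\medskip\noindent\emph{Case (c).}
Take $\kappa=1$, let $L$ be as in Lemma~\ref{lem:mask}, and set
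\[
\epsilon_m=\frac{\eta_m^2}{64},\quad g_m^2=\frac1{48Ln_m},\quad b_m^2=\epsilon_mg_m^2,\quad
s_m=\min\{s_0,\lfloor b_m^{-2}\rfloor\},\quad D_m=\Big\lfloor\frac{\delta_ms_m}4\Big\rfloor .
\]
Then $b_{m+1}^2\le b_m^2/2$, $n_mb_m^2\le\epsilon_m$ and $\sum_mD_mb_m^2\le1/4$. Let $|I_0|=1$ and $|I_m|=D_m$. Together the blocks contain at most $s_0$ coordinates.

In the reference world all coordinates are independent. Those in $I_j$, $j\ge1$, have a symmetric law $\mu_j$ defined as follows. For each $l<j$ and $i\in[L]$, put mass $8\epsilon_lb_j^2/(i^4g_l^2)$ on $\{\pm ig_l\}$. These \emph{auxiliary atoms} have total mass at most $9\sum_l\epsilon_l<1$, and they exceed $b_j$ in absolute value. Put the remaining mass on $\{\pm b_j\}$.

The auxiliary atoms contribute at most $14b_j^2\sum_{l<j}\epsilon_l\le5\epsilon_jb_j^2$ to the second moment. Therefore
\[
\int x^2\,d\mu_j\le2b_j^2,\qquad \int x^4\,d\mu_j\le8Lb_j^2\sum_{l\le j}b_l^2\le16Lb_1^2b_j^2\le\epsilon_1b_j^2 .
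\]
So $\|\theta\|^2$ has mean at most $1/2$ and variance at most $\epsilon_1/4$. By Chebyshev's inequality,
\begin{equation}\label{eq:norm}
\PP\big(\|\theta\|^2>3/4\big)\le4\epsilon_1\le\eta_m^2\qquad\text{for every }m .
\end{equation}
Put $\Delta_m^2=b_m^2\max\{1,D_m\}$.

Suppose $D_m=0$. Then $s_m<4/\delta_m\le\lfloor b_m^{-2}\rfloor$, so $s_m=s_0$. Hide $\Pi(1,1,b_m)$ and use the block $I_0$. Lemma~\ref{lem:sign} gives (W1) and (W3), (W2) is immediate, and (W4) follows from \eqref{eq:norm} and $b_m^2\le1/4$.

Suppose $D_m\ge1$, and use the block $I_m$. For every $j>m$, the law $\mu_j$ satisfies the hypothesis of Lemma~\ref{lem:mask} with $(n,\epsilon,v)=(n_m,\epsilon_m,2b_j^2)$. World $m$ replaces each of these laws by the corresponding $\mu_j'$. We check the four conditions.
\begin{itemize}
\item (W1). Change one coordinate at a time. The total distance is at most $1/(e^2d)$. This is below $\eta_m$, because $D_m\ge1$ forces $\delta_m\ge4/d$.
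\item (W2). Each coordinate in $I_m$ has absolute value at least $b_m$ and second moment at most $2b_m^2$.
\item (W3). Fix $i\in I_m$. By Jensen's inequality we may also condition on $|\theta_i|$. Given $|\theta_i|=b_m$, apply Lemma~\ref{lem:sign}(i) with $k=q=1$. On the auxiliary atoms, bound the squared posterior mean by $\theta_i^2$. This gives $\E\big(\E[\theta_i\mid\cH_{n_m}]\big)^2\le16n_mb_m^4+5\epsilon_mb_m^2\le\eta_m^2b_m^2$. Sum over $i$.
\item (W4). Second and fourth moments are unchanged, so \eqref{eq:norm} still holds. Every nonzero coordinate now has absolute value at least $b_m$. Hence $\|\theta\|\le1$ implies $\|\theta\|_0\le s_m$.
\end{itemize}

It remains to prove \eqref{eq:goal}. Since $h(s)\le s\log(ed)$,
\[
\Delta_m^2\ge\frac{\delta_ms_mb_m^2}8\ge\frac{c\,\delta_m^3}{\log^2(ed)}\cdot\frac{h(s_m)}{n_m}.
\]
So it suffices to show $F(n_m)\ge B(s_m)\sqrt{n_m/h(s_m)}$. The terms with $s\le s_m$ in \eqref{eq:F} obey this bound by regularity. Terms with $s>s_m$ exist only if $s_m=\lfloor b_m^{-2}\rfloor\ge n_m$. In that case $h(s_m)\ge n_m$, and these terms obey the bound because $B$ is nondecreasing.
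\end{proof}

\section{Achievable Guarantees: Regret Upper Bound}\label{sec:upper}

\subsection{Budgeted Batch Greedy Learning}

Like the algorithm of Ren and Zhou (2024), ours is greedy on a static grid. It differs in three ways. The grid comes from \eqref{eq:F}. Early batches are shortened, so that the regret bounds of the batches form a geometric series. Each estimate uses only the preceding batch and needs no sparsity input.

Given $n\ge1$ selected contexts as the rows of $X$, with reward vector $r$, let
\begin{equation}\label{eq:est}
\hat\theta\in\arg\min_{\|\theta\|\le1}\ \|r-X\theta\|^2+\pen(\theta).
\end{equation}
For $n=0$ put $\hat\theta=0$. Let $\|v\|_*=\sum_iv_{(i)}\sqrt{\log(ed/i)}$, where $v_{(1)}\ge\dots\ge v_{(d)}$ are the sorted absolute values of the entries. We allow two penalties, each with its own factor $\Gamma$:
\begin{align*}
&\text{subset penalty:}&\pen(\theta)&=25\,h(\|\theta\|_0),&\Gamma&=1/(\rho\sqrt\gamma);\\
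&\text{SLOPE penalty:}&\pen(\theta)&=4C_1\sqrt{n\log K}\,\|\theta\|_*,&\Gamma&=\sqrt{\log K}/(\gamma\rho).
\end{align*}
Here $C_1$ is the numerical constant in \eqref{eq:mult}. The subset penalty requires a search over supports. With the SLOPE penalty, \eqref{eq:est} is a convex program.

\medskip\noindent\textbf{Algorithm 1 (Budgeted Batch Greedy Learning).}
Compute $u_1,\dots,u_M$ from $B$ and set $\hat\theta_0=0$. For $m=1,\dots,M$:
\begin{enumerate}
\item Set $t_m=\min\{T,\ t_{m-1}+\lfloor4^{m-M}u_m\rfloor\}$.
\item In each round $t\in(t_{m-1},t_m]$, play $a_t=\arg\max_ax_{t,a}^\top\hat\theta_{m-1}$.
\item Compute $\hat\theta_m$ by \eqref{eq:est} from the data of batch $m$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $B$ be any budget with $u_M\ge T$. Then Algorithm 1 satisfies
\[
\cR(\alg,s)\le C\,\Gamma\sqrt{\log K}\,B(s)\qquad\text{for all }s\in[s_0].
\]
\end{theorem}

Write $\Psi(s)=\min\{T,\,T^\beta h(s)^\alpha\}$.

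\begin{corollary}[Known sparsity]\label{cor:known}
For all $T,M,K$, all $s_0\le d$ and $\rho\le1/20$,
\[
c\sqrt{\min\{\log K,s_0\}}\ \Psi(s_0)\le\inf_{\alg}\cR(\alg,s_0)\le\frac{C\sqrt{\log K}}{\rho\sqrt\gamma}\,\Psi(s_0).
\]
The upper bound holds for every $\rho$. The convex version of Algorithm 1 has regret at most $C\log K\cdot\Psi(s_0)/(\gamma\rho)$.
\end{corollary}

\begin{corollary}[Unknown sparsity]\label{cor:price}
Let $T\ge h(1)$ and $\rho\le1/20$, and put $G(n)=T^\beta\max\{n^\alpha,\ h(s_0)^{\alpha-1/2}\sqrt n\}$. There is a unique $\Lambda\ge1$ for which the $M$-th iterate of $\Lambda G$ maps $h(1)$ to $T$. It satisfies
\[
\frac{c\,\Lambda}{\log(ed)}\le\inf_{\alg}\max_{s\in[s_0]}\frac{\cR(\alg,s)}{\Psi(s)}\le\frac{C\sqrt{\log K}}{\rho\sqrt\gamma}\,\Lambda,
\]
and the factor $\log(ed)$ can be deleted if $\min\{s_0,T\}\le d^{1/3}$. In particular,
\[
\Lambda=\Big(\frac T{h(1)}\Big)^{\frac{\beta\alpha^M}{1-\alpha^M}}\ \text{ if }h(s_0)\ge T,
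\qquad
\Lambda=\Big(\frac{h(s_0)}{h(1)}\Big)^{\alpha(1-2\alpha)}\ \text{ if }h(s_0)\le\sqrt T .
\]
\end{corollary}

\begin{remark}
The price disappears once $M\ge\log_2\log_2T$. For $s_0=d$ and $B(s)=2\sqrt{Th(s)}$ we have $F(n)\ge2\sqrt{Tn}$, so $u_M\ge2T^{1-2^{-M}}\ge T$. A single algorithm then has regret $O\big(\sqrt{Ts\log(ed/s)\log K}\big)$ for every $s$, with $\gamma$ and $\rho$ fixed.
\end{remark}

\subsection{Regret Analysis}

The following estimation bound is proved in Appendix~\ref{app:est}. It needs no minimum sample size.

\begin{lemma}\label{lem:est}
Suppose $n\ge1$ rounds are played greedily with respect to a fixed vector, and $\|\theta^\star\|_0\le s$ for some $s\in[d]$. With either penalty, $\E\|\hat\theta-\theta^\star\|^2\le C\,\Gamma^2h(s)/n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\lfloor u_M\rfloor\ge T$, the grid ends at $T$. Suppose a round is played greedily with respect to $\hat\theta$, and let $v=\hat\theta-\theta^\star$. Its regret is at most $\max_ax_{t,a}^\top v+\max_a(-x_{t,a}^\top v)$. By Assumption~\ref{a:sg}, the conditional mean of this quantity is at most
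\begin{equation}\label{eq:round}
2\sqrt{2\log K}\,\|\hat\theta-\theta^\star\| .
\end{equation}
If batch $m\ge2$ is nonempty, batch $m-1$ had its full length $\lfloor4^{m-1-M}u_{m-1}\rfloor$. Lemma~\ref{lem:est} and the trivial bound $\|\hat\theta_{m-1}-\theta^\star\|\le2$, which covers length zero, give
\[
\E\|\hat\theta_{m-1}-\theta^\star\|\le C\,\Gamma\,2^{M-m}\min\big\{1,\sqrt{h(s)/u_{m-1}}\big\}.
\]
This also holds for $m=1$, because $u_0\le h(s)$. By \eqref{eq:F}, $u_m\min\{1,\sqrt{h(s)/u_{m-1}}\}\le B(s)$. Batch $m$ has at most $4^{m-M}u_m$ rounds, so its expected regret is at most $C\,\Gamma\sqrt{\log K}\,2^{m-M}B(s)$. Sum over $m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:known}]
A constant budget $B$ has reach $B$ if $B\le h(s_0)$, and reach $h(s_0)\big(B/h(s_0)\big)^{1/\beta}$ otherwise. So $B=\Psi(s_0)$ has reach exactly $T$. Apply Theorems~\ref{thm:lower}(a) and~\ref{thm:upper}.
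\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
For $n\ge h(1)$ we have $h(1)\le G(n)\le T^\beta h(1)^\alpha\sqrt{n/h(1)}$. So the $M$-th iterate is at most $T$ when $\Lambda=1$. It increases continuously and without bound in $\Lambda$, which gives existence and uniqueness. The orbit of $h(1)$ is nondecreasing and ends at $T$.

The budget $B(s)=T^\beta h(s)^\alpha$ is regular. Its map $F$ equals $G$ for $n\ge h(s_0)$. If $h(s)\le n<h(s+1)$ with $s<s_0$, every term in \eqref{eq:F} is at least $T^\beta n^\alpha$. The $s$-th term is at most $\sqrt2\,T^\beta n^\alpha$, since $h(s+1)\le2h(s)$. Thus $G\le F\le\sqrt2\,G$ on $[h(1),\infty)$.

By monotonicity, $\Lambda B/\sqrt2$ has reach at most $T$, and $\Lambda B$ has reach at least $T$. The lower bound follows from Theorem~\ref{thm:lower}(b,c) and $\Psi\le B$. The upper bound follows from Theorem~\ref{thm:upper}, together with the bound $CT\sqrt{\log K}$ given by \eqref{eq:round}.

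For the formulas, let $y_m$ be the logarithm of $T$ divided by the $m$-th iterate. If $h(s_0)\ge T$, then $y_m=\alpha y_{m-1}-\log\Lambda$ for all $m$. If $h(s_0)\le\sqrt T$, this holds for $m=1$. The first iterate is then at least $h(s_0)$, so for $m\ge2$,
\[
y_m=\tfrac12y_{m-1}-\big(\tfrac12-\alpha\big)\log\big(T/h(s_0)\big)-\log\Lambda .
\]
In each case, solving $y_M=0$ gives the stated value.
\end{proof}

\subsection{When a Dynamic Grid Is Needed}

For budgets not covered by Theorem~\ref{thm:lower}, the data may certify that the current estimate is poor. An algorithm may then be entitled to spend a larger part of its budget at once.

\begin{theorem}\label{thm:sep}
Let $K=2$, $\gamma=1$, $\rho=1/20$ and $M=3$. For a sufficiently large integer $\nu$, let $d=s_0=\nu^{32}$ and $T=\nu^{41}$. Put $B(1)=\nu^{24}\sqrt{h(1)}$ and $B(s)=\nu^{38}$ for $s\ge2$. Some dynamic algorithm has $\cR(\alg,s)\le CB(s)$ for all $s$. Every algorithm with a static grid has $\cR(\alg,s)\ge c\,T^{1/82}B(s)$ for some $s$.
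\end{theorem}

The proof, in Appendix~\ref{app:sep}, shows that $T^{1/82}B$ has reach at most $T$. So Theorem~\ref{thm:lower}(c) fails without regularity.

\section{Discussion}

One scalar recursion describes the attainable regret for both known and unknown sparsity. The following questions remain open.

\paragraph{Moderate dimensions.} When $\min\{s_0,T\}>d^{1/3}$, our bounds for nonconstant regular budgets differ by a factor $\log(ed)$. For irregular budgets in this regime we characterize only static grids.

\paragraph{Arms and diversity.} We prove that $\sqrt{\log K}$ is optimal only for known sparsity and $\log K\le s_0$. Our convex algorithm loses a further $\sqrt{\log K}$. We do not claim that the dependence on $\gamma$ and $\rho$ is optimal.

\paragraph{Arm-specific parameters.} We have not treated the variant with one parameter vector per arm, called \textsf{Model-P} by Ren and Zhou (2024).

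\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bastani, H. and Bayati, M. (2020). Online decision making with high-dimensional covariates. \emph{Oper. Res.} 68.

Bastani, H., Bayati, M. and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. \emph{Management Sci.} 67.

Bellec, P., Lecu\'e, G. and Tsybakov, A. (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46.

Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.} 3.

Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Cand\`es, E. (2015). SLOPE: adaptive variable selection via convex optimization. \emph{Ann. Appl. Stat.} 9.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Carpentier, A. and Verzelen, N. (2021). Optimal sparsity testing in linear regression model. \emph{Bernoulli} 27.

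Fan, J., Wang, Z., Yang, Z. and Ye, C. (2023). Provably efficient high-dimensional bandit learning with batched feedbacks. arXiv:2311.13180.

Gao, Z., Han, Y., Ren, Z. and Zhou, Z. (2019). Batched multi-armed bandits problem. \emph{NeurIPS}.

Han, Y., Zhou, Z., Hu, Z., Blanchet, J., Glynn, P., Ye, Y. and Zhou, Z. (2020). Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321, revised version.

Hanna, O., Yang, L. and Fragouli, C. (2023). Contexts can be cheap: solving stochastic contextual bandits with linear bandit algorithms. \emph{COLT}.

Ingster, Y., Tsybakov, A. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4.

Jiang, R. and Ma, C. (2025). The adaptivity barrier in batched nonparametric bandits: sharp characterization of the price of unknown margin. arXiv:2511.03708.

Kim, G.-S. and Paik, M. (2019). Doubly-robust Lasso bandit. \emph{NeurIPS}.

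Lecu\'e, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. \emph{J. Eur. Math. Soc.} 19.

Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} 62.

Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. \emph{Ann. Statist.} 41.

Oh, M., Iyengar, G. and Zeevi, A. (2021). Sparsity-agnostic Lasso bandit. \emph{ICML}.

Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. \emph{Ann. Statist.} 44.

Ren, Z. and Zhou, Z. (2024). Dynamic batch learning in high-dimensional sparse linear contextual bandits. \emph{Management Sci.} 70(2), 1315--1342. arXiv:2008.11918.

Ruan, Y., Yang, J. and Zhou, Y. (2021). Linear bandits with limited adaptivity and learning distributional optimal design. \emph{STOC}.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \emph{Electron. J. Stat.} 6.

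Zhang, Z., Ji, X. and Zhou, Y. (2021). Almost optimal batch-regret tradeoff for batch linear contextual bandits. arXiv:2110.08057.

}

\appendix
\section{Auxiliary Results}

We use the following standard facts; see Boucheron et al.\ (2013). Here $P_n$ is the empirical law of $n$ iid samples $x_t\sim P$.
\begin{enumerate}
\item[(A1)] \emph{Donsker--Varadhan.} $\E_Qf\le\mathrm{KL}(Q\|P)+\log\E_Pe^f$.
\item[(A2)] \emph{VC bound.} For a class of sets of VC dimension at most $D$, $\E\sup(P-P_n)\le C\sqrt{D/n}$.
\item[(A3)] \emph{Bounded differences.} For a class of $[0,1]$-valued functions, $\sup_f(P-P_n)f$ exceeds its mean by $y$ with probability at most $e^{-2ny^2}$.
\item[(A4)] \emph{Symmetrization and contraction.} If $\psi$ is $\ell$-Lipschitz and $\psi(0)=0$, then $\E\sup_{v\in U}(P-P_n)\psi(v^\top x)\le\frac{2\ell}n\E\sup_{v\in U}\sum_t\varepsilon_tv^\top x_t$, where the $\varepsilon_t$ are independent fair signs.
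\end{enumerate}

\begin{lemma}\label{lem:W}
Let $z$ be a $1$-sub-Gaussian vector. For $S\subseteq[d]$, let $Q_S$ be a fixed orthogonal projection of rank at most $|S|$. Then $W=\max_S\{\|Q_Sz\|^2-12h(|S|)\}$ is nonnegative and $\E W\le C$. If $z\in\RR^d$ and the $Q_S$ are the coordinate projections, then
\[
z^\top v\le5\|v\|_*+\sqrt{2W}\,\|v\|\qquad\text{for all }v .
\]
\end{lemma}

\begin{proof}
The empty set gives $W\ge0$. With an independent standard Gaussian vector $g$,
\[
\E e^{\|Q_Sz\|^2/4}=\E e^{g^\top Q_Sz/\sqrt2}\le\E e^{\|Q_Sg\|^2/4}\le2^{|S|/2}.
\]
Since $\binom dk\le e^{h(k)}$, we get $\E e^{W/4}\le\sum_k2^{k/2}e^{-2k}\le2$.

For the second claim, let $k$ be the largest index with $z_{(k)}^2>24\log(ed/k)$, or $0$ if there is none. Let $S$ hold the $k$ largest coordinates in absolute value. Then $24h(k)\le\|z(S)\|^2\le12h(k)+W$, so $\|z(S)\|^2\le2W$. In the bound $z^\top v\le\sum_iz_{(i)}v_{(i)}$, apply Cauchy--Schwarz to the terms $i\le k$ and the definition of $k$ to the rest.
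\end{proof}

\section{Proofs of the Lemmas in Section~\ref{sec:lower}}\label{app:lower}

We first record a reduction. Suppose $I\subseteq I_j$ and $\kappa_j=1$, and condition on $\theta(I^c)$. Then $x_{t,a_t}(I)=\sigma_tz_t$, where $z_t=z_{t,1}(I)$ and the sign $\sigma_t$ is fixed before $\xi_t$ is drawn. Put
\begin{equation}\label{eq:reg}
y_t=\sigma_t\big(r_t-x_{t,a_t}(I^c)^\top\theta(I^c)\big)=z_t^\top\theta(I)+\sigma_t\xi_t .
\end{equation}
The noise is symmetric, so given $\theta$ the pairs $(z_t,y_t)$ form an iid Gaussian regression sample. The factors coming from the contexts and the algorithm cancel in likelihood ratios. Hence likelihood ratios of $\cH_n$ between values of $\theta(I)$ and of the noise variance equal those of this sample, which has size $n'=\min\{\lfloor n\rfloor,T\}$.

\subsection{Proof of Lemma~\ref{lem:sign}}

(i) Let $\vartheta$ have the uniform law $P$ on $\{\pm e_1,\dots,\pm e_q\}$, and put $\ell=\log(eq)$. We claim that $\E e^{v^\top\vartheta}\le e^{2\|v\|^2/\ell}$. Write $y=\|v\|$. If $y\ge\ell/2$, the left side is at most $e^y\le e^{2y^2/\ell}$. If $y<\ell/2$, it equals
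\[
1+\frac1q\sum_i(\cosh v_i-1)\le1+\frac{\cosh y-1}q\le1+\frac{y^2e^{\ell/2}}{2q}\le1+\frac{y^2}\ell .
\]
By (A1), every law $Q$ therefore satisfies $\|\E_Q\vartheta\|^2\le(8/\ell)\,\mathrm{KL}(Q\|P)$.

Apply this to the posterior of each group $A$ given $\cH_n$ and $\theta(A^c)$. With Jensen's inequality, and writing $\mathsf I$ for mutual information,
\[
\E\big\|\E[\theta(I)\mid\cH_n]\big\|^2\le\frac{8\Delta^2}{k\ell}\sum_A\mathsf I\big(\theta(A);\cH_n\mid\theta(A^c)\big).
\]
Each information term is at most the mean KL divergence from the law of $\cH_n$ under $\theta$ to its law when $\theta(A)$ is set to zero. The noise variance is at least $1/2$, so by the chain rule this is at most $\sum_{t\le n'}\E\big(x_{t,a_t}(A)^\top\theta(A)\big)^2$.

Summing over groups gives $(\Delta^2/k)\sum_{t\le n'}\E\|x_{t,a_t}(S)\|^2$, where $S$ is the support of $\theta(I)$. The vectors $z_{t,i}$ are independent of $S$, so
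\[
\E\|x_{t,a_t}(S)\|^2\le\E\max_{i\le\kappa_j}\|z_{t,i}(S)\|^2\le4\log\big(\kappa_j2^{k/2}\big)\le2k+4\log\kappa_j .
\]
Combining these bounds proves (i).

(ii) Use \eqref{eq:reg}. When $\theta(I)=0$ and the noise variance is one, $(z_t,y_t)$ is standard Gaussian. When $\theta(I)=\vartheta$ and the noise variance is $1-\Delta^2$, its covariance is $\mathrm{Id}+A_\vartheta$, where $A_\vartheta=\left(\begin{smallmatrix}0&\vartheta\\ \vartheta^\top&0\end{smallmatrix}\right)$. Under the first law, the product of the likelihood ratios for $\vartheta$ and $\vartheta'$ has mean
\[
\det(\mathrm{Id}-A_\vartheta A_{\vartheta'})^{-n'/2}=(1-\vartheta^\top\vartheta')^{-n'}\le e^{2n|\vartheta^\top\vartheta'|},
\]
since $|\vartheta^\top\vartheta'|\le1/2$. For independent draws from the prior, $|\vartheta^\top\vartheta'|$ is at most $\Delta^2/k$ times a $\mathrm{Bin}(k,1/q)$ variable. So the $\chi^2$-divergence of the mixture satisfies
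\[
1+\chi^2\le\exp\Big(\frac kq\big(e^{2n\Delta^2/k}-1\big)\Big)\le\exp\Big(\frac kq\big((1+q/k)^{2\eta^2}-1\big)\Big)\le e^{2\eta^2}\le1+4\eta^2 .
\]
The total variation distance is at most $\sqrt{\chi^2}/2\le\eta$. Average over $\theta(I^c)$.\qed

\subsection{Proof of Lemma~\ref{lem:mask}}

Let $\omega$ be the law of $x^2/g^2$ under $\mu$. Consider the nodes $0,\epsilon,1,4,\dots,L^2$, and let $\ell_z$ be the Lagrange polynomial of node $z$. For $y\in(0,\epsilon)$, both $\ell_0(y)$ and $\ell_\epsilon(y)$ are products of positive factors. For $i\in[L]$,
\[
|\ell_{i^2}(y)|\le\frac y{i^2}\cdot\frac{\epsilon}{i^2-\epsilon}\prod_{l\in[L]\setminus\{i\}}\frac{l^2}{|l^2-i^2|}
\le\frac{2\epsilon y}{i^4}\cdot\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le\frac{4\epsilon y}{i^4}.
\]
Remove each atom $y\in(0,\epsilon)$ of $\omega$, and add the signed mass $\omega(\{y\})\ell_z(y)$ to every node $z$. This preserves the moments of orders $0,\dots,L+1$. The node $i^2$ loses at most $4\epsilon v/(i^4g^2)$, so by hypothesis the result is a probability measure.

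Let $\mu'$ be the symmetric law under which $x^2/g^2$ has this new law. It has no mass on $\{0<x^2<\epsilon g^2\}$. The signed measure $\tau=\mu-\mu'$ is supported in $[-Lg,Lg]$ and has absolute mass at most $2$. Its moments vanish up to order $2L+3$.

Now condition on the other coordinates and use \eqref{eq:reg}. Let $\mathcal L_x$ be the likelihood ratio of the value $x$ against the value $0$. Then
\[
\E_0[\mathcal L_x\mathcal L_{x'}]=\E\exp\Big(xx'\sum_{t\le n'}z_t^2\Big)=(1-2xx')^{-n'/2}=\sum_{p\ge0}c_p(xx')^p,\qquad c_p\ge0 .
\]
Since $L\le3n$, we have $8L^2g^2=L/(6n)\le1/2$. The total variation distance $\mathrm{TV}$ between the two mixtures thus satisfies
\begin{align*}
(2\,\mathrm{TV})^2&\le\E_0\Big(\int\mathcal L_x\,d\tau\Big)^2=\sum_pc_p\Big(\int x^p\,d\tau\Big)^2\le4\sum_{p>2L}c_p(Lg)^{2p}\\
&\le4\cdot16^{-L}(1-8L^2g^2)^{-n'/2}\le4\cdot16^{-L}e^{L/6}.
\end{align*}
Hence $\mathrm{TV}\le e^{-L}\le(ed)^{-2}$. Average over the other coordinates.\qed

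\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:est}}\label{app:est}

The rows $x_t$ of $X$ are iid and independent of the noise vector $\xi$. Put $v=\hat\theta-\theta^\star$, so that $\|v\|\le2$; we may assume $v\ne0$. By the definition of $\hat\theta$,
\begin{equation}\label{eq:basic}
\|Xv\|^2\le2\xi^\top Xv+\pen(\theta^\star)-\pen(\hat\theta).
\end{equation}

\paragraph{Subset penalty.}
Let $\hat s=\|\hat\theta\|_0$ and $\hat k=\|v\|_0$, so that $h(\hat k)\le h(\hat s)+h(s)$. Given $X$, apply Lemma~\ref{lem:W} to $\xi$, with $Q_S$ the projection onto the span of the columns in $S$. It gives $2\xi^\top Xv\le\frac12\|Xv\|^2+24h(\hat k)+2W$. With \eqref{eq:basic},
\[
\tfrac12\|Xv\|^2+h(\hat s)\le49h(s)+2W .
\]
So $\E\|Xv\|^2$ and $\E h(\hat k)$ are both at most $Ch(s)$.

Consider the sets $\{x:(e^\top x)^2\ge\gamma\}$, where $e$ ranges over $k$-sparse unit vectors. Each is a union of two half-spaces in $k$ variables. If they shatter $D>k$ points, Sauer's lemma gives $2^D\le\binom dk\big(3D/(k+1)\big)^{2(k+1)}$, so $D\le Ch(k)$.

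Let $Z_k=\sup(P-P_n)$ over these sets. By (A2) and (A3),
\[
\PP\big(\sqrt nZ_k>C\sqrt{h(k)}+\sqrt{k+y}\big)\le e^{-2(k+y)} .
\]
A union bound yields $W'\ge0$ with $\E W'\le C$ and $Z_k\le C\sqrt{(h(k)+W')/n}$ for all $k$. By Assumption~\ref{a:div}, $\|Xv\|^2\ge n\gamma(\rho-Z_{\hat k})\|v\|^2$. Treating the cases $Z_{\hat k}\le\rho/2$ and $Z_{\hat k}>\rho/2$ separately, and using $\|v\|\le2$ in the second,
\[
\|v\|^2\le\frac{2\|Xv\|^2}{n\gamma\rho}+\frac{C(h(\hat k)+W')}{n\rho^2}.
\]
Taking expectations gives $\E\|v\|^2\le Ch(s)/(n\gamma\rho^2)$.

\paragraph{SLOPE penalty.}
Put $\sigma=\sqrt{\log K}$. For a unit vector $e$, a union bound over the arms gives $\PP(|e^\top x_t|>y)\le2K\exp(-y^2/2)$. Hence $\|\E x_t\|\le C\sigma$, and $(x_t-\E x_t)/(C\sigma)$ is $1$-sub-Gaussian.

Let $\varepsilon$ be either $\xi$ or a vector of independent fair signs. Condition on $\varepsilon$ and apply Lemma~\ref{lem:W} to a multiple of $\sum_t\varepsilon_t(x_t-\E x_t)$. The remaining term $(\sum_t\varepsilon_t)\E x_t$ has mean squared norm at most $C\sigma^2n$. So there are a numerical constant $C_1$ and a variable $W'\ge0$ with $\E W'^2\le C$ such that, on $\{\|\varepsilon\|^2\le4n\}$,
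\begin{equation}\label{eq:mult}
\varepsilon^\top Xe\le C_1\sigma\sqrt n\,\big(\|e\|_*+W'\|e\|\big)\qquad\text{for all }e\in\RR^d .
\end{equation}
For signs this event is certain. For $\xi$ it fails with probability at most $2^{n/2}\exp(-n)\le\exp(-n/2)$.

Let $U=\{e:\|e\|=1,\ \|e\|_*\le\varrho\}$ with $\varrho=c\rho\sqrt{\gamma n}/\sigma$. If $U$ is nonempty then $\varrho\ge1$. The function $\psi(y)=\min\{1,(2|y|/\sqrt\gamma-1)_+\}$ is $(2/\sqrt\gamma)$-Lipschitz, and $\mathbf 1\{y^2\ge\gamma\}\le\psi(y)\le4y^2/\gamma$. By (A4) and \eqref{eq:mult}, for $c$ small enough,
\[
\E\sup_{e\in U}(P-P_n)\psi(e^\top x)\le\frac{C\sigma\varrho}{\sqrt{\gamma n}}\le\frac\rho4 .
\]
By (A3) and Assumption~\ref{a:div}, with probability at least $1-\exp(-n\rho^2/8)$,
\begin{equation}\label{eq:re}
\|Xe\|^2\ge n\gamma\rho/8\qquad\text{for all }e\in U .
\end{equation}

Next, order the coordinates as follows. First take $s$ coordinates containing the support of $\theta^\star$, by decreasing $|\theta_i^\star|$. Then take the rest, by decreasing $|v_i|$. The weighted sum of $|\hat\theta_i|$ in this order is at most $\|\hat\theta\|_*$, and the entry in position $i>s$ is at least $v_{(i)}$. Since $\sum_{i\le s}\log(ed/i)\le2h(s)$, two applications of Cauchy--Schwarz give
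\[
\|\hat\theta\|_*\ge\|\theta^\star\|_*+\|v\|_*-2\sqrt{2h(s)}\,\|v\| .
\]
Put $Y=W'+4\sqrt{2h(s)}$, with $W'$ from \eqref{eq:mult} for $\varepsilon=\xi$. Outside the two exceptional events, \eqref{eq:basic} becomes
\[
\|Xv\|^2\le2C_1\sigma\sqrt n\,\big(Y\|v\|-\|v\|_*\big).
\]
If $Y\le\varrho$, then $v/\|v\|\in U$, and \eqref{eq:re} gives $\|v\|\le16C_1\sigma Y/(\gamma\rho\sqrt n)$. If $Y>\varrho$, then $\|v\|\le2\le2Y/\varrho$. The exceptional events add at most $C/(n\rho^2)$ to $\E\|v\|^2$. Since $\E Y^2\le Ch(s)$, we obtain $\E\|v\|^2\le C\sigma^2h(s)/(n\gamma^2\rho^2)$.\qed

\subsection{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

\paragraph{Static grids.}
Consider the budget $\nu^{1/2}B=T^{1/82}B$. Use $s=1$ in the first two steps of \eqref{eq:F} and $s=d$ in the third. Since $h(d)=\nu^{32}$,
\[
u_1\le\nu^{49/2}h(1)^{1/2},\qquad u_2\le\nu^{147/4}h(1)^{1/4},\qquad u_3\le\nu^{327/8}h(1)^{1/8}.
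\]
For large $\nu$ we have $h(1)\le\nu$, so $u_3\le T$. Apply Theorem~\ref{thm:lower}(b).

\paragraph{A dynamic algorithm.}
Let $n=\nu^{24}$. The first batch plays arm $1$, the greedy arm for the zero vector, for $3n$ rounds. Compute $\hat\theta_1$ from its first third and put $v=\theta^\star-\hat\theta_1$. Let $g$ and $g'$ be the averages of $x_{t,1}(r_t-x_{t,1}^\top\hat\theta_1)$ over the other two thirds. Raise an \emph{alarm} if $g^\top g'>\nu^{-6}$.

The second batch is greedy for $\hat\theta_1$. It has length $\nu^{38}$ after an alarm and $\nu^{36}$ otherwise, and it produces $\hat\theta_2$. The third batch is greedy for $\tilde\theta$. After an alarm, $\tilde\theta=\hat\theta_2$. Otherwise $\tilde\theta$ is the projection of $\hat\theta_2$ onto the ball of radius $\nu^{-3}$ around $\hat\theta_1$.

The matrix $\Sigma=\E x_{t,1}x_{t,1}^\top$ has eigenvalues in $[1/20,1]$ by Assumptions~\ref{a:sg}--\ref{a:div}. Given $v$, the vectors $g,g'$ are independent with mean $\Sigma v$. Their covariance is at most $(C/n)\mathrm{Id}$, by sub-Gaussian fourth moments. Hence
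\begin{equation}\label{eq:U}
\E[g^\top g'\mid v]=\|\Sigma v\|^2,\qquad \mathrm{Var}(g^\top g'\mid v)\le C\big(d/n^2+1/n\big)\le C\nu^{-16}.
\end{equation}
We now bound the regret by \eqref{eq:round} and Lemma~\ref{lem:est}.

\emph{Arbitrary $\theta^\star$.} The first two batches cost at most $C\nu^{38}$. After an alarm, the expected error of $\tilde\theta$ is at most $C\sqrt{d/\nu^{38}}=C\nu^{-3}$. Without an alarm, the error is at most $\|v\|+\nu^{-3}$. If $\|v\|\ge40\nu^{-3}$, then \eqref{eq:U} and Chebyshev's inequality bound the conditional probability of no alarm by $C\nu^{-16}/\|v\|^4$. So $\E[\|v\|;\text{no alarm}]\le C\nu^{-3}$, and the third batch costs at most $CT\nu^{-3}=C\nu^{38}$.

\emph{One-sparse $\theta^\star$.} The first batch costs at most $C\nu^{24}$, and $\E\|v\|^2\le Ch(1)\nu^{-24}$. By \eqref{eq:U},
\[
\PP(\text{alarm})\le\PP\big(\|v\|^2>\nu^{-6}/2\big)+C\nu^{-4}\le C\nu^{-4}.
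\]
The second batch therefore costs at most
\[
C\nu^{36}\,\E\|v\|+C\nu^{38}\sqrt{\E\|v\|^2\,\PP(\text{alarm})}\le C\nu^{24}\sqrt{h(1)} .
\]
Projection onto a ball is a contraction, so in both branches
\[
\|\tilde\theta-\theta^\star\|\le\|\hat\theta_2-\theta^\star\|+(\|v\|-\nu^{-3})_+\le\|\hat\theta_2-\theta^\star\|+\nu^3\|v\|^2 .
\]
The third batch thus costs at most $CT\big(\sqrt{h(1)}\,\nu^{-18}+h(1)\nu^{-21}\big)\le C\nu^{24}\sqrt{h(1)}$.\qed

\end{document}
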